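\documentclass[10pt]{article}
\usepackage[noadjust]{cite}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{A short proof of validity for conformal e-prediction under confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk and Wang base conformal e-prediction under observed confounding
  on a bound for the expected reciprocal of a smoothed back-door estimate.
  This note derives their bound from a single inequality for averages,
  whose proof takes one line.
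  The argument covers both of their settings, IID and $Y$-oblivious.
  A variation of it removes a slack that they noticed in the bound.
\end{abstract}

\section{Introduction}

A label produced by an intervention is in general not exchangeable
with the labels in an observational sample,
and so the usual guarantees of conformal prediction do not cover it.
Vovk and Wang \cite{VW} obtain a finite-sample guarantee
for the causal graph in Figure~\ref{fig:graph}.
They estimate the probability $p_y$ of $Y=y$ under the intervention $X:=x$
by a smoothed version $F_y$ of the back-door formula \cite[Theorem~3.3.2]{Pearl},
and their main result is that $\E(p_y/F_y)\le1$.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}
    \node (X) at (0,0) {$X$};
    \node (Y) at (3,0) {$Y$};
    \node (Z) at (1.5,1) {$Z$};
    \draw[->] (Z) -- (X);
    \draw[->] (Z) -- (Y);
    \draw[->] (X) -- (Y);
  \end{tikzpicture}
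  \caption{Treatment $X$, label $Y$, and observed confounder $Z$}
  \label{fig:graph}
\end{figure}

The only proof that we know of is the original one
(the sequel \cite{VW2} studies confidence intervals by other methods).
It splits $p_y$ and $F_y$ into one term for each value of $Z$,
bounds the expected ratio of each pair of terms
by multiplying a marginal and a conditional validity property
of conformal e-prediction,
and recombines the terms using the inequality
between weighted harmonic and arithmetic means.

In this note we keep the sum whole.
We show that replacing a ``padded mean'' by the quantity that it estimates
cannot decrease the expected reciprocal,
and that such replacements turn $F_y$ into $p_y$.
This dispenses with the termwise ratios, the product of bounds, and convexity,
and no result about conformal prediction has to be quoted.
The whole argument is in Sect.~\ref{sec:IID},
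and in Sect.~\ref{sec:oblivious} we see that it applies unchanged
when $X$ is chosen by a strategy that ignores the labels.
The symmetry behind it is well known \cite{Vovk,BB},
as is the padding \cite{CRC};
what we add is the way of applying them to $F_y$.
The appendices, on which the proof does not depend,
give fuller credits and a sharper bound.

Throughout, $[N]$ stands for $\{1,\dots,N\}$.

\section{The IID setting}
\label{sec:IID}

Consider $N\ge1$ independent observations $(X_n,Y_n,Z_n)$, $n\in[N]$,
from a positive probability measure $P$
on a finite set $\mathbf{X}\times\mathbf{Y}\times\mathbf{Z}$.
Fix $x\in\mathbf{X}$ and $y\in\mathbf{Y}$.
For $z\in\mathbf{Z}$, let $a_z$ count the observations with $Z_n=z$,
let $b_z$ count those with $(X_n,Z_n)=(x,z)$,
which we say form \emph{cell} $z$,
and let $c_z$ count those in cell $z$ with $Y_n=y$.
Put
\[
  q_z:=P(Y=y\mid X=x,Z=z),
  \qquad
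  \hat q_z:=\frac{c_z+1}{b_z+1}.
\]
The interventional probability of $y$ and its estimate are
\begin{equation}\label{eq:def}
  p_y:=\sum_{z\in\mathbf{Z}}P(Z=z)\,q_z,
  \qquad
  F_y:=\sum_{z\in\mathbf{Z}}\frac{a_z+1}{N+1}\,\hat q_z.
\end{equation}

\begin{theorem}[{\cite[Lemma~1]{VW}}]\label{thm:main}
  Every $y\in\mathbf{Y}$ satisfies
  \begin{equation}\label{eq:main}
    \E\frac{p_y}{F_y}\le1.
  \end{equation}
\end{theorem}

Let $V_1,\dots,V_k$, $k\ge0$, be independent draws
from a distribution on $[0,m]$ with expectation $\mu>0$.
Their \emph{padded mean}, with \emph{pad} $m$, is
\[
  M_k:=\frac{m+V_1+\dots+V_k}{k+1}.
\]

\begin{lemma}\label{lem:pad}
  $\E(1/M_k)\le1/\mu$.
\end{lemma}

\begin{proof}
  Take one more independent draw $V_0$.
  With $0/0:=0$,
  \[
    \E\frac{\mu}{M_k}
    =
    \E\frac{(k+1)V_0}{m+V_1+\dots+V_k}
    \le
    \E\frac{(k+1)V_0}{V_0+V_1+\dots+V_k}
    \le
    1,
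  \]
  since the $k+1$ ratios $V_i/(V_0+\dots+V_k)$
  have the same distribution and add up to at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  In the sum defining $F_y$, replace $\hat q_z$ by $q_z$, one $z$ at a time.
  No such step decreases the expected reciprocal of the sum.
  Indeed, condition on all the data except the labels in cell $z$.
  The current sum is then $t+w\hat q_z$ with constants $t\ge0$ and $w>0$.
  This is the padded mean, with pad $t+w$,
  of the $b_z$ IID variables $t+w1_{\{Y_n=y\}}$ in the cell.
  Their expectation is $t+wq_z$, so Lemma~\ref{lem:pad} gives the claim.

  After the last step the sum is
  \[
    H
    :=
    \sum_{z\in\mathbf{Z}}\frac{a_z+1}{N+1}\,q_z
    =
    \frac{\bigl(\sum_z q_z\bigr)+q_{Z_1}+\dots+q_{Z_N}}{N+1},
  \]
  a padded mean of the IID variables $q_{Z_n}$, whose expectation is $p_y$.
  By Lemma~\ref{lem:pad} again,
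  $\E(1/F_y)\le\E(1/H)\le1/p_y$.
\end{proof}

The guarantee for prediction now follows as in \cite{VW}.
Let the test label $Y_{N+1}$ be drawn from $(p_y)_{y\in\mathbf{Y}}$
independently of the observations.

\begin{corollary}[{\cite[Corollary~2 and (6)]{VW}}]\label{cor:e}
  If $Q$ is a probability measure on $\mathbf{Y}$,
  then $E:=Q(\{Y_{N+1}\})/F_{Y_{N+1}}$ is an e-variable:
  $E\ge0$ and $\E E\le1$.
  The regions $\Gamma^\alpha:=\{y:Q(\{y\})/F_y<\alpha\}$ satisfy
  \[
    \int_0^\infty\P(Y_{N+1}\notin\Gamma^\alpha)\dd\alpha\le1.
  \]
\end{corollary}

\begin{proof}
  Independence and \eqref{eq:main} give
  $\E E=\sum_y Q(\{y\})\,\E(p_y/F_y)\le1$.
  The integral is $\int_0^\infty\P(E\ge\alpha)\dd\alpha=\E E$.
\end{proof}

\begin{remark}
  Only the joint distribution of $(X,Y,Z)$ enters the argument.
  Hence, as in \cite[Remark~1]{VW},
  $Z$ may be a back-door adjustment set in a larger graph.
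\end{remark}

\section{The $Y$-oblivious setting}
\label{sec:oblivious}

In the second setting of \cite{VW},
the mechanisms for $Z_n$ and $Y_n$ stay the same,
but $X_n$ is chosen by an arbitrary randomized strategy $\sigma_n$
that sees $X_1,\dots,X_{n-1}$ and $Z_1,\dots,Z_n$.
Thus a data sequence $(x_n,y_n,z_n)_{n\in[N]}$ has probability
\begin{equation}\label{eq:joint}
  \prod_{n=1}^N
  P(z_n)\,
  \sigma_n(x_n\mid x_1,\dots,x_{n-1},z_1,\dots,z_n)\,
  P(y_n\mid x_n,z_n),
\end{equation}
where $P(z_n)$ abbreviates $P(Z=z_n)$, and similarly for the last factor.

\begin{theorem}[{\cite[Lemma~3]{VW}}]\label{thm:oblivious}
  The bound \eqref{eq:main}, and with it Corollary~\ref{cor:e},
  holds for data distributed according to \eqref{eq:joint}.
\end{theorem}

\begin{proof}
  The proof of Theorem~\ref{thm:main} uses two properties of the data.
  The first is that, given all $X_n$ and $Z_n$,
  the labels are independent with distributions $P(\cdot\mid X_n,Z_n)$.
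  This holds because the labels enter \eqref{eq:joint}
  only through $\prod_n P(y_n\mid x_n,z_n)$.
  The second is that the $Z_n$ are independent copies of $Z$.
  To see this, sum \eqref{eq:joint} over the labels
  and then over $x_N,\dots,x_1$, in this order.
\end{proof}

\begin{remark}\label{rem:strong}
  The bound can fail if the strategy also sees past labels
  (the ``strong interpretation'' of \cite{VW}).
  Take $|\mathbf{Z}|=1$, $N=2$, and $p_y=0.9$.
  Let $X_1=x$, and let $X_2=x$ if and only if $Y_1=y$.
  Then $F_y$ equals $1/2$, $2/3$, and $1$
  with probabilities $0.1$, $0.09$, and $0.81$, respectively,
  so that $\E(p_y/F_y)=1.0305$.
\end{remark}

\section{Conclusion}

In both settings of \cite{VW},
validity comes from Lemma~\ref{lem:pad} alone.
Keeping the sum whole also helps with a question raised there,
that of tightening \eqref{eq:main}:
we show in Sect.~\ref{subsec:slack}
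that $(|\mathbf{Z}|-1)/(N+1)$ may be subtracted from $F_y$.

Our replacements rely on $F_y$ being affine in each $\hat q_z$
and on different $\hat q_z$ being computed from different labels.
In the front-door formula one observation contributes to several estimated factors,
and it would be interesting to know how far the argument extends in that direction.
For strategies that see past labels,
Remark~\ref{rem:strong} shows that the estimate itself has to change,
and we leave open what the smallest sufficient change is.

\appendix

\section{Relation to conformal prediction}

\subsection{Padded means}

We claim no novelty for Lemma~\ref{lem:pad}.
The last step of its proof is the standard validity argument
for conformal e-prediction;
see \cite{Vovk} and \cite[Theorem~1]{BB}.
Putting an upper bound in place of the unseen term of an average
is the device used in conformal risk control \cite{CRC}.
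For Bernoulli variables and $m=1$,
the lemma follows from a classical formula
for a negative moment of the binomial distribution \cite{CS};
this is the case that \cite{VW} derives from conformal validity and uses.
Allowing other values for the $V_i$ is what lets us absorb
the rest of the sum, $t$, into the variables being averaged,
and treat all of $H$ as one average.
Changing one term at a time is a familiar technique too;
for instance, the appendix of \cite{BCRT} bounds the expected reciprocal
of a shifted weighted sum of Bernoulli variables by induction on the number of terms.

\subsection{Removing the slack in (\ref{eq:main})}
\label{subsec:slack}

Suppose that all $X_n$ equal $x$ and that $B$ of the labels equal $y$.
Then $F_y=(B+|\mathbf{Z}|)/(N+1)$,
whereas ordinary conformal e-prediction uses $(B+1)/(N+1)$.
This gap is pointed out in \cite[Sect.~A.3]{VW}.
It can be subtracted whatever the treatments are.

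\begin{proposition}\label{prop:slack}
  In the settings of Sects.~\ref{sec:IID} and~\ref{sec:oblivious},
  the estimate
  \[
    \tilde F_y:=F_y-\frac{|\mathbf{Z}|-1}{N+1}
  \]
  is positive and satisfies $\E(p_y/\tilde F_y)\le1$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}.
It follows that Corollary~\ref{cor:e} holds with $\tilde F_y$ in place of $F_y$.
No larger constant can be subtracted
if the ratio is to remain an e-variable for all $P$:
in the IID setting, as $P(X=x,Y=y)\to1$,
we have $p_y\to1$ and $\P(\tilde F_y=1)\to1$.

\section{Remaining proofs}
\label{app:proofs}

For Proposition~\ref{prop:slack}
we replace each padded mean by a longer one.
The Bernoulli case of the next lemma is contained
in the reverse supermartingale argument for the knockoff filter \cite{BC}.

\begin{lemma}\label{lem:longer}
  In the notation of Lemma~\ref{lem:pad},
  $\E(1/M_{k-1})\le\E(1/M_k)$ for $k\ge1$.
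\end{lemma}

\begin{proof}
  Put $T:=m+V_1+\dots+V_k$.
  Each $T-V_i$ is positive and at least $V_1+\dots+V_k$, and so
  \[
    \sum_{i=1}^k\frac{1}{T-V_i}
    =
    \frac1T\left(k+\sum_{i=1}^k\frac{V_i}{T-V_i}\right)
    \le
    \frac{k+1}{T}
    =
    \frac{1}{M_k}.
  \]
  Take expectations, noting that each $T-V_i$ is distributed as $kM_{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
  We have
  \begin{equation}\label{eq:shifted}
    (N+1)\tilde F_y
    =
    1+\sum_{z\in\mathbf{Z}}\bigl((a_z+1)\hat q_z-1\bigr).
  \end{equation}
  Every summand is nonnegative since $b_z\le a_z$; hence $\tilde F_y>0$.
  For one $z$ at a time, add to cell $z$ another $a_z-b_z$ labels,
  drawn independently from $P(\cdot\mid x,z)$, and recompute $\hat q_z$.
  The corresponding summand becomes the number of labels $y$ in the enlarged cell,
  and so stays nonnegative.

  At the step for $z$, condition on all $X_n$ and $Z_n$
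  and on the labels in the other cells.
  The right-hand side of \eqref{eq:shifted} is then $t+w\hat q_z$,
  where $w=a_z+1$ and $t\ge0$ is the total of the other summands.
  As in the proof of Theorem~\ref{thm:main}, this is a padded mean,
  and by Lemma~\ref{lem:longer}
  enlarging the cell does not decrease its expected reciprocal.

  At the end the right-hand side of \eqref{eq:shifted} is $1+B$,
  where $B$ counts the labels $y$ in all the enlarged cells.
  Given all $X_n$ and $Z_n$, it is a sum of independent Bernoulli variables
  with parameters $q_{Z_1},\dots,q_{Z_N}$.
  As the $Z_n$ are IID, $B$ is binomial with parameters $N$ and $p_y$.
  Lemma~\ref{lem:pad} with $m=1$ now gives
  \[
    \E\frac{1}{\tilde F_y}
    \le
    \E\frac{N+1}{1+B}
    \le
    \frac{1}{p_y}.
    \qedhere
  \]
\end{proof}

\end{document}
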